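# Learning Pseudo-Independent Models of Bounded Treewidth: Upper and Lower Bounds from Pairwise Uncovered Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang, Hu, Cercone and Hamilton stated that the $k$-link lookahead algorithm RML learns an I-map of a pseudo-independent (PI) model from perfect data if two independence axioms hold and each PI submodel has at most $k$ uncovered colored links. We show that this fails for every $k\ge2$, and we prove a replacement that puts no bound on the number of uncovered links.

We assume bounded treewidth, clique probabilities bounded away from zero, and a *witness* for each link: a set of bounded size that keeps its ends dependent, with a fixed strength, whatever else is observed. Suppose the links have $r$ ranks, and no witness contains $\ell+1$ variables that are pairwise uncovered by links of lower rank, where $\ell\ge2$. Then an I-map on $n$ variables with $O(n)$ links can be learned from $O(\log n)$ cases in time $O(rn^\ell\log n)$. A chordal minimal I-map is recovered exactly. Neither axiom is needed, and degrees may be unbounded.

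For statistical query algorithms, the exponent $\ell$ is optimal for every pattern of uncovered links, and the two axioms cannot take the place of witnesses.

**Keywords:** learning, belief networks, pseudo-independence, treewidth, statistical queries.

## 1 Introduction

In a *pseudo-independent* (PI) model, variables that look independent in small groups are dependent as a whole. A search that adds one link at a time can miss such dependence [20]. The algorithm RML adds up to $k$ links at a time, using $O(n^{2k+2})$ search steps on $n$ variables [9]. The main theorem of Xiang, Hu, Cercone and Hamilton [19, Theorem 16] asserts that only the *uncovered* colored links of a submodel count towards $k$. A large submodel should thus become cheap to learn once smaller ones have supplied most of its links.

Later general methods pay for the full size $s$ of a submodel. Markov networks with interactions of order $s$ can be learned in time about $n^s$ when the degree, or the total interaction weight at each variable, is bounded [8, 13]. These results need no bound on treewidth. Networks with junction trees of clique size $s$ can be approximated in time $n^{O(s)}$ [18, 6]. Relaxations of faithfulness also admit parity-like dependence, by searching over the sets of the relevant order [17, 15]. The closest analogue of covering is the *leap* of a function of a fixed number of relevant variables [1, 10], which counts how many new variables must be found together.

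We show that the theorem of [19] is false as stated, but that covering can save more than it promised. The relevant quantity is the largest number $\ell$ of variables that are *pairwise* uncovered. A submodel with $k$ uncovered links has $\binom\ell2\le k$. If its uncovered links form a bipartite graph, then $\ell=2$ however many there are. We obtain the exponent $\ell$ from finite data, with a sparse output and no degree bound.

Our theorem assumes bounded treewidth, a lower bound on clique probabilities, and a witness of bounded size and fixed strength for each link. These assumptions take the place of the axioms of [19], and do not follow from them. In a chordal minimal I-map, any maximal clique with a sufficiently strong highest-order interaction is automatically a witness. The main difficulty is that submodels not yet found can make quadratically many false links look real. We show how to discard all but $O(n)$ of them without finding those submodels.

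Section 2 recalls PI models and gives the counterexample. Section 3 studies witnesses, and Section 4 describes the algorithm. The main theorem is proved in Section 5 and the lower bounds in Section 6.

## 2 Overview of PI models and RML

A *model* $\mathcal M$ is a distribution $P$ over a set $N$ of $n$ variables with finite domains. Its marginal on $U\subseteq N$ is $P_U$. We write $I(A,Z,B)$ when $A$ and $B$ are independent given $Z$. An undirected graph is an *I-map* if each of its separations is such an independence. A *decomposable Markov network* (DMN) is a chordal graph together with the distribution assembled from the marginals on its cliques. A *clique* is any complete set.

All our models are strictly positive. We use the following standard facts [14]. There is a unique minimal I-map $G$, in which $xy$ is a link exactly when $I(x,N\setminus\{x,y\},y)$ fails. The I-maps are the supergraphs of $G$, and $P$ is a product of positive functions on the cliques of $G$. A chordal graph has a junction tree, and an ordering in which the earlier neighbors of each node form a clique. Any two non-adjacent nodes of a chordal graph are separated by a clique, possibly empty.

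A set $S$ is *collectively dependent* if no two of its variables are independent given the rest of $S$. A partition is *marginally independent* if any two variables from different elements are independent. The finest such partition of $N$ is the *minimum partition*.

A *PI submodel* is a collectively dependent set of at least three variables that has a nontrivial marginally independent partition extending to one of $N$. It is *full* if the variables in each proper subset are mutually independent. Links between different elements of its partition are *colored*, and the remaining links of $G$ are *black*. A colored link of a submodel is *uncovered* if it lies in no submodel with fewer colored links [19].

RML starts from the empty graph and first adds single links greedily. It then tries larger sets of up to $k$ links, returning to single links after a successful search. An addition must preserve chordality and decrease the entropy of the DMN. With perfect data, any positive decrement is accepted.

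Theorem 16 of [19] states that RML returns an I-map if each embedded PI submodel has at most $k$ uncovered colored links, and the variables in each element of the minimum partition satisfy two axioms:

- *Composition:* $I(A,B,C)$ and $I(A,B,W)$ imply $I(A,B,C\cup W)$.
- *Strong transitivity:* $I(A,B\cup V,C)$ and $I(B,C\cup V,W)$ imply $I(A,B\cup V,C\cup W)$.

In each axiom, the conclusion has the same conditioning set as the first premise. Both therefore hold if there is a set $K$ such that, for all disjoint $A,Z,B$ with $A,B$ nonempty,
$$I(A,Z,B)\iff K\subseteq Z. \tag{1}$$

In our examples, *bits* take the values $\pm1$. A *noisy copy* of a bit agrees with it with probability $3/4$, using independent noise. Its conditional log-probability is a constant plus $\gamma$ times the product of the two bits, where $\gamma=\frac12\ln3>\frac12$.

**Proposition 1** *For each $k\ge2$, some PI model satisfies the hypotheses of [19, Theorem 16], but RML with parameter $k$ does not return an I-map of it.*

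*Proof.* Let $y,b_1,\dots,b_k$ be independent uniform bits, and let $p_1,\dots,p_k$ be noisy copies of $y$. The variables are $y$, the pairs $x_i=(p_i,b_i)$, and a noisy copy $a$ of $b_1\cdots b_k$.

The marginal on $\{y,x_1,\dots,x_k\}$ satisfies (1) with $K=\{y\}$. Indeed, the $x_i$ are independent given $y$. When $y$ is not given it remains uncertain, so any two unobserved members of $y,p_1,\dots,p_k$ are positively correlated.

The variable $a$ is independent of every set of other variables that omits some $x_i$. Hence the minimum partition is $\{a\},\{y,x_1,\dots,x_k\}$, and both elements satisfy the axioms. A PI submodel must contain $a$ and all the $x_i$. It cannot also contain $y$, since $I(a,\{x_1,\dots,x_k\},y)$. The set $S=\{a,x_1,\dots,x_k\}$ is collectively dependent because $\ln P_S$ contains the term $\gamma ab_1\cdots b_k$. So $S$ is the only PI submodel, and it has $k$ colored links.

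If $S$ is not complete in a chordal graph, then $a$ is independent of the rest of each clique containing it. The entropy of that DMN is then the entropy of $a$ plus that of the DMN with $a$ deleted.

The single-link search therefore builds the star with links $yx_i$. At each stage, a link $yx_i$ gains more than a link $x_ix_{i'}$, and a link at $a$ gains nothing. The star represents the marginal on $N\setminus\{a\}$ exactly, so any further decrement requires completing $S$. This takes $k+\binom k2>k$ links. RML halts with $a$ isolated, although $a$ depends on the other variables. ∎

## 3 When does a link stay visible?

From now on, fix an integer $s\ge2$ and reals $0<c\le\frac12$ and $0<\alpha\le1$. Constants in $O(\cdot)$ depend only on these. Put
$$L=\ln(1/c),\qquad j=\lceil4s^2L^2\alpha^{-4}c^{-5s}\rceil,\qquad m=sj .$$

**Definition 2 (Bounded model)** *A model is* $(s,c)$-bounded *if it has a chordal I-map in which every clique has at most $s$ variables and every configuration of a clique has probability at least $c$.*

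This I-map is unknown to the learner and need not be minimal. Lemma 3 records the ordering that it provides.

**Lemma 3** *The variables of an $(s,c)$-bounded model can be ordered so that the following hold for every $x$.*

1. *Each value of $x$ has probability at least $c$ given any configuration of any set of earlier variables.*
2. *There are a set $K$ of fewer than $s$ earlier variables, and a set $D\ni x$ with no variable earlier than $x$, such that $I(D,K,N\setminus(D\cup K))$.*

*Proof.* Order the chordal I-map so that earlier neighbors form cliques. Let $K$ be the earlier neighbors of $x$, and let $D$ be the component of $x$ after $K$ is deleted.

Suppose $D$ contains a variable earlier than $x$, and take a shortest path in $D$ from $x$ to such a variable. The latest node of the path is not its far end. It is not $x$, since the next node would then be in $K$. It is not interior, since its two neighbors on the path would then be adjacent. This contradiction proves (2).

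It follows that the distribution of $x$ given all earlier variables is $P(x\mid K)\ge P(x,K)\ge c$. Averaging gives (1). ∎

In particular, each variable has at most $1/c$ values, and every entry of $P_U$ is at least $c^{|U|}$.

We measure dependence by log-linear interaction terms [2]. Give functions on the configurations of $U$ the norm $\|f\|^2=\mathbb Ef^2$, where the average is *uniform*. Each $f$ has a unique orthogonal decomposition $f=\sum_{T\subseteq U}f_T$, in which $f_T$ depends only on $T$ and averages to zero over each variable of $T$. Write $u_T^U=(\ln P_U)_T$.

**Definition 4 (Witness)** *The* strength *of a pair $e=xy$ in a set $U\supseteq e$ is*
$$w(e,U)=\Big(\sum_{e\subseteq T\subseteq U}\|u_T^U\|^2\Big)^{1/2}.$$
*A set $S\supseteq e$ is an* $\alpha$-witness *for $e$ if $w(e,U)\ge\alpha$ for every $U\supseteq S$.*

We have $w(xy,U)=0$ exactly when $\ln P_U$ is the sum of a function omitting $x$ and a function omitting $y$, that is, when $I(x,U\setminus\{x,y\},y)$. Taking $U=N$ shows that only links of $G$ have witnesses. The notion is a quantitative form of the higher-order association in [17, 15].

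Proposition 5 says that graph structure often supplies witnesses. Its proof is the classical collapsibility argument [2].

**Proposition 5** *Let $G$ be the minimal I-map of a positive model.*

1. *Let $G$ be chordal and let $C$ be a maximal clique. If $\|u_C^C\|\ge\alpha$, then $C$ is an $\alpha$-witness for all its links. If $C$ is a full PI submodel, then $u_C^C\ne0$.*
2. *Let $e\subseteq S$ be a link with $w(e,N)\ge\alpha$. If $S\setminus e$ separates the ends of $e$ once the link $e$ is deleted, then $S$ is an $\alpha$-witness for $e$.*

*Proof.* For a component $D$ of $G-S$, let $\partial D$ be its set of neighbors in $S$. Every clique lies in $S$ or in some $D\cup\partial D$. For $U\supseteq S$, summing out $N\setminus U$ therefore gives
$$\ln P_U=f+\sum_D f^{U,D}.$$
Here $f$ is a function of $S$ that does not depend on $U$, and $f^{U,D}$ is a function of $\partial D\cup(D\cap U)$. Suppose $T\subseteq S$ is contained in no $\partial D$. Then the terms $u^U_{T'}$ with $T'\supseteq T$ come from $f$ alone, and do not depend on $U$.

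For (2), take $T=e$. For (1), take $T=S=C$. Each $\partial D$ lies in the intersection of $C$ with a neighboring clique of a junction tree, so it is a proper subset of $C$.

Finally, suppose $C$ is full and $u_C^C=0$. Let $Q=\prod_{x\in C}P_x$. Then $\ln(P_C/Q)$ is a sum of functions of proper subsets of $C$, so it has the same mean under $P_C$ and $Q$. These means are $\mathrm{KL}(P_C\|Q)$ and $-\mathrm{KL}(Q\|P_C)$. Hence $P_C=Q$, contradicting collective dependence. ∎

Next we show that many false links at one variable expose each other. We use the theorem of de Finetti and Ryll-Nardzewski [11, Theorem 1.1]: an infinite sequence of finite-valued random variables whose law is unchanged by passing to subsequences is a mixture of independent, identically distributed sequences. Lemma 6 is a finite consequence, obtained by the usual Ramsey argument.

**Lemma 6** *For positive integers $h,q$ and reals $\beta,\eta\in(0,1)$, there is a $J$ with the following property. Let $V$ take values in $\{1,\dots,h\}$ and $R_1,\dots,R_J$ in $\{1,\dots,q\}$. Suppose that, for every value $t$ and index set $E$,*
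$$\Pr(R_i\ne t\text{ for all }i\in E)\le(1-\beta)^{|E|}. \tag{2}$$
*Then the joint table of $V$ and some $j$ of the $R_i$ is entrywise within $\eta$ of a mixture of the following form. Draw a pair $(V,\theta)$, where $\theta$ is a distribution on $\{1,\dots,q\}$ with all entries at least $\beta$. Then draw the $R_i$ independently from $\theta$.*

*Proof.* Suppose there are counterexamples with $J$ arbitrarily large. Fix an integer $p$. For each $a\le p$, color every increasing $a$-tuple of indices by the joint table of $V$ and the corresponding $R_i$, rounded to multiples of $1/p$. By Ramsey's theorem, a large enough counterexample has $p$ indices on which each of these colorings is constant.

Let $p\to\infty$ along a subsequence such that, for every $a$, the table of $V$ and the first $a$ selected variables converges. The limits are consistent. They define $(V,R_1,R_2,\dots)$, whose law is unchanged by passing to a subsequence of the $R_i$.

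Apply the quoted theorem given each value of $V$ of positive probability. The $R_i$ are then independent draws from a random $\theta$. Inequality (2) passes to the limit and gives $\mathbb E(1-\theta(t))^a\le(1-\beta)^a$ for all $a$. Thus $\theta(t)\ge\beta$ almost surely. For large $p$, the first $j$ selected variables satisfy the conclusion, a contradiction. ∎

Theorem 7 is the structural fact behind the algorithm. The set $U$ that it provides need not contain any separator.

**Theorem 7** *There is a positive integer $d=d(s,c,\alpha)$ with the following property. Order an $(s,c)$-bounded model as in Lemma 3. Let $y_1,\dots,y_{d+1}$ be distinct variables earlier than $x$, and let $S_i\supseteq\{x,y_i\}$ have at most $s$ variables. Then there are an index $i$ and a set $U$ such that*
$$S_i\subseteq U\subseteq S_1\cup\dots\cup S_{d+1},\qquad |U|\le m,\qquad w(xy_i,U)<\alpha/2 .$$

*Proof.* Take $K$ and $D$ for $x$ from Lemma 3.

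*Step 1: choosing $U$.* The set $B_i=S_i\setminus D$ contains $y_i$, so any one set occurs as $B_i$ for at most $s$ indices. The sunflower lemma [7] states that a sufficiently large family of sets of size at most $s$ contains any prescribed number of sets whose pairwise intersections all equal one set $Z$. Apply it to the $B_i$, and call the disjoint sets $R_i=B_i\setminus Z$ *petals*.

Discard the at most $2s$ indices for which $y_i\in Z$ or $R_i$ meets $K$. If $d$ is large enough, any prescribed number of the remaining petals have the same number $q\le c^{-s}$ of configurations. Label the configurations of each by $1,\dots,q$.

These petals satisfy (2) with $\beta=c^s$. To see this, fix $t$, which specifies a target value for every variable in every petal. By Lemma 3(1), we can generate the variables in order while forcing each petal variable to its target on an independent coin of probability $c$. The events that whole petals are forced are independent, and each has probability at least $c^s$.

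Apply Lemma 6 with $V$ the configuration of $K\cup Z$, so that $h\le c^{-2s}$, and with a constant $\eta$ chosen below. Renumber the selected petals as $R_1,\dots,R_j$, and put
$$O=Z\cup R_1\cup\dots\cup R_j,\qquad A=S_1\cap D,\qquad U=A\cup O .$$
Then $S_1\subseteq U\subseteq S_1\cup\dots\cup S_j$, so $|U|\le m$.

*Step 2: one petal hardly affects the posterior of $K$.* Let $o=(z,t_1,\dots,t_j)$ be a uniform configuration of $O$. Obtain $o'$ by replacing $t_1$ with an independent uniform $t_1'$. Define
$$\Delta=\mathbb E\,\|P(K\mid o)-P(K\mid o')\|_1^2 ,$$
where $\|\cdot\|_1$ is the total mass of the absolute difference.

First suppose the table of $K\cup O$ is exactly a mixture as in Lemma 6. Let $\nu_o$ be the posterior of $(V,\theta)$ given $o$, and set
$$\lambda(t)=\ln\theta(t)-\frac1q\sum_{t'}\ln\theta(t').$$
Then $|\lambda(t)|\le sL$ and $\sum_t\lambda(t)=0$. The function $\ln(d\nu_o/d\nu_{o'})$ equals $\lambda(t_1)-\lambda(t_1')$ plus a constant. Pinsker's inequality, applied in both directions, gives
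$$\|\nu_o-\nu_{o'}\|_1^2\le\int\big(\lambda(t_1)-\lambda(t_1')\big)\,d(\nu_o-\nu_{o'}).$$

Now take expectations. The value $t_1'$ is independent of $o$, so $\mathbb E\int\lambda(t_1')\,d\nu_o=0$. The same holds for $t_1$ and $o'$. Since $P(K\mid o)$ is a marginal of $\nu_o$ and the petals play symmetric roles,
$$\Delta\le2\,\mathbb E\int\lambda(t_1)\,d\nu_o=\frac2j\,\mathbb E\int\sum_{i=1}^j\lambda(t_i)\,d\nu_o .$$
Let $n_t$ count the indices with $t_i=t$. For every $\theta$,
$$\sum_i\lambda(t_i)=\sum_t(n_t-j/q)\lambda(t)\le sL\sum_t|n_t-j/q| .$$
Each $n_t$ has mean $j/q$ and variance at most $j/q$. Therefore
$$\Delta\le2sL\sqrt{q/j}\le\alpha^2c^{2s}.$$

The true table has entries at least $c^{2s+m}$. On tables with entries at least half of this, $\Delta$ is uniformly continuous, and only finitely many table shapes are possible. So a sufficiently small $\eta=\eta(s,c,\alpha)$ ensures $\Delta<2\alpha^2c^{2s}$ for the true table. This choice fixes the number of petals needed in Step 1, and hence $d$.

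*Step 3: the pair $xy_1$ is weak.* Write $a$ and $\kappa$ for configurations of $A$ and $K$. By Lemma 3,
$$P(a\mid o)=\sum_\kappa P(a\mid\kappa)P(\kappa\mid o),\qquad c^s\le P(a\mid\kappa)\le1 .$$
Thus $g(a,o)=\ln P(a\mid o)$ satisfies
$$|g(a,o)-g(a,o')|\le\tfrac12c^{-s}\|P(K\mid o)-P(K\mid o')\|_1 .$$
Since $\ln P_U=\ln P_O+g$ and $x\in A$, we have $u_T^U=g_T$ whenever $x\in T$. As $y_1\in R_1$, orthogonality gives, with $a$ uniform,
$$w(xy_1,U)^2\le\sum_{T\cap R_1\ne\emptyset}\|g_T\|^2=\tfrac12\mathbb E\big(g(a,o)-g(a,o')\big)^2\le\tfrac18c^{-2s}\Delta<\tfrac14\alpha^2 .$$
∎

## 4 The SL algorithm

The *sieved lookahead* algorithm (SL) uses one kind of test. For $|U|\le m$, let $\hat w(e,U)$ be the strength computed from the empirical table of $U$. The pair $e$ *fails in* $U$ if $\hat w(e,U)<3\alpha/4$ or the table has an empty cell.

Call the data *accurate* if $|\hat w(e,U)-w(e,U)|\le\alpha/4$ for all such $e$ and $U$, with no empty cells. With accurate data, a pair of strength at least $\alpha$ does not fail, and a pair of strength below $\alpha/2$ does. Lemma 8 says that few cases are needed.

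**Lemma 8** *For an $(s,c)$-bounded model and $0<\delta<1$, a set of*
$$n'=\big\lceil192\,c^{-m}\alpha^{-2}\big(m\ln(2n/c)+\ln(2/\delta)\big)\big\rceil$$
*independent cases is accurate with probability at least $1-\delta$.*

*Proof.* The tables with $|U|\le m$ have at most $(2n/c)^m$ entries in total, each at least $c^m$. By the Chernoff bound, a given entry has relative error above $\alpha/8$ with probability at most $2\exp(-n'c^m\alpha^2/192)$.

So with probability at least $1-\delta$, all logarithms of entries are correct to within $\alpha/4$. Strength is the norm of an orthogonal projection of $\ln P_U$, so it has the same error bound. ∎

Algorithm 1 reduces a family of proposed witnesses to a sparse graph. Each pair $e$ has a list $\Lambda(e)$ of sets, and the first of these is its *current set*. A pair is *live* if its list is nonempty and neither end has been removed. Whenever a pair becomes an arc or loses its current set, any sleeping end of it is woken.

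**Algorithm 1** *sieve*($\mathcal C$)

Input: a list $\mathcal C$ of sets of at most $s$ variables.

```
begin
  for each pair e, Λ(e) := the members of C that contain e;
  H := the empty digraph on N;  b := 1;  all variables are awake;
  while some variable remains, do
    if all remaining variables sleep, then b := b + 1 and wake them;
    pick an awake remaining variable x;
    if x lies in at most b live pairs, then
      add an arc x → y to H for each live pair xy, and remove x;
    else
      choose b + 1 live pairs at x as the batch of x;
      W := the union of their current sets;
      if a pair e of the batch, with current set S, fails in some U
         with S ⊆ U ⊆ W and |U| ≤ m, then delete S from Λ(e);
      else put x to sleep;
  return H and the lists Λ;
end
```

The sieve knows neither $d$ nor the ordering of Lemma 3. Lemma 9 says that it is nevertheless fast and loses no witnessed link.

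**Lemma 9** *For an $(s,c)$-bounded model and accurate data, sieve($\mathcal C$) takes time $O\big(n'(n^2+|\mathcal C|)\big)$. Its output $H$ is acyclic and has out-degree at most $d$. If $S\in\mathcal C$ is an $\alpha$-witness for $e$, then $S$ remains in $\Lambda(e)$ and $e$ becomes an arc of $H$.*

*Proof.* Suppose that $b=d$ and all remaining variables sleep. Let $x$ be the latest of them in the ordering of Lemma 3. Its batch and the current sets of that batch have not changed since it fell asleep. The batch thus consists of $d+1$ pairs joining $x$ to earlier variables, none of which failed. This contradicts Theorem 7.

Hence $b\le d$ throughout, which bounds the out-degree. Arcs follow the order of removal, so $H$ is acyclic.

Each iteration removes a variable, deletes a list entry, or puts a variable to sleep. There are $n$ removals and at most $s^2|\mathcal C|$ deletions. Variables are woken at most $dn$ times through increases of $b$, and at most twice per arc or deletion. So there are $O(n+|\mathcal C|)$ iterations. With linked lists of live pairs and awake variables, each needs $O(1)$ bookkeeping and $O(1)$ tests. A test takes time $O(n')$, and initialization takes time $O(n^2+|\mathcal C|)$.

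A pair never fails in a superset of its witness, so the witness is never deleted. The pair stays live until one end is removed, and then it becomes an arc. ∎

Given a digraph $H$, a *candidate* is a set of at most $s$ variables built as follows. Start with at most $\ell$ arbitrary variables, and repeatedly add an out-neighbor of a variable already chosen. If $H$ has out-degree at most $d$, the candidates can be listed, with repetitions, in time $O(n^\ell)$. Enumerating a pattern from its sources in this way is a known technique in subgraph counting [5, 16].

**Algorithm 2** *SL*

Input: data over $N$, and parameters $\ell,r,s,c,\alpha$.

```
begin
1  H := the empty digraph on N;
2  repeat r times: (H, Λ) := sieve(the candidates of H);
3  list the cliques of H with at most s variables, including ∅;
4  for each link e of H, starting afresh with that list, do
5    while Λ(e) and the clique list are both nonempty, do
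6      S := the first set of Λ(e);  K := the first clique;
7      if e fails in S ∪ K, then drop S; else drop K;
8    if Λ(e) is empty, then delete e from H;
9  return H as an undirected graph.
end
```

Directions are ignored from line 3 onwards. Each round builds its graph anew, so false links do not accumulate.

## 5 Models learnable by SL

We allow links to cover each other in any order.

**Definition 10 (Covered model)** *Give each link of $G$ a rank in $\{1,\dots,r\}$. Relative to a link $e$, a pair of variables is* covered *if it is a link of lower rank than $e$, and* uncovered *otherwise. The model is* $(\ell,r)$-covered *if, for some ranking, every link $e$ has an $\alpha$-witness of at most $s$ variables in which no $\ell+1$ variables are pairwise uncovered relative to $e$.*

Theorem 11 is our main result.

**Theorem 11** *Let $\mathcal M$ be an $(s,c)$-bounded, $(\ell,r)$-covered model on $n$ variables, where $2\le\ell\le s$. Given $O(\log(n/\delta))$ independent cases, with probability at least $1-\delta$, SL runs in time*
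$$O\big(r\,n^\ell\log(n/\delta)\big)$$
*and returns an I-map of $\mathcal M$ with $O(n)$ links. If the minimal I-map $G$ is chordal, the returned graph is $G$. The constants depend only on $s$, $c$ and the witness strength $\alpha$.*

*Proof.* By Lemma 8, we may assume that the data are accurate. Let $H_t$ be the digraph after $t$ rounds. By Lemma 9, it is acyclic with out-degree at most $d$. Each round therefore has $O(n^\ell)$ candidates and takes time $O(n'n^\ell)$.

We claim that $H_t$ contains every link of rank at most $t$, with a witness left in its list. This is vacuous for $t=0$. Let $e$ have rank at most $t$, and let $S$ be its witness from Definition 10. By induction, all covered pairs of $S$ are adjacent in $H_{t-1}$.

Consider the variables of $S$ that receive no arc of $H_{t-1}$ from within $S$. They are pairwise non-adjacent, hence pairwise uncovered, so there are at most $\ell$ of them. By acyclicity, every variable of $S$ is reachable from them within $S$. Thus $S$ is a candidate, and Lemma 9 proves the claim.

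It follows that $H_r$ contains $G$. Line 7 never drops a witness, so line 8 deletes no link of $G$. The output is an I-map with at most $dn$ links.

Now let $G$ be chordal, and let $e$ be a link of $H_r$ outside $G$. Some clique $K$ of $G$ separates the ends of $e$. This clique has at most $s$ variables and is listed in line 3. For every $S\in\Lambda(e)$, the set $(S\cup K)\setminus e$ also separates the ends, so $w(e,S\cup K)=0$. As $|S\cup K|\le2s\le m$, the pair $e$ fails in $S\cup K$. Hence $K$ is never dropped, $\Lambda(e)$ is exhausted, and $e$ is deleted.

It remains to bound the cost of lines 3–8. A nonempty clique of $H_r$ consists of its first removed variable and some out-neighbors of that variable. So there are at most $2^dn+1$ cliques. Each test drops a set or a clique, which gives at most
$$\sum_e|\Lambda(e)|+dn(2^dn+1)=O(n^\ell)$$
tests in total. ∎

Since $G$ has fewer than $sn$ links, one can always take $r\le sn$. Corollary 12 shows that $r$ is constant for the covering used in [19].

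**Corollary 12** *Let $\mathcal M$ be an $(s,c)$-bounded PI model. Suppose each black link is its own $\alpha$-witness, and each PI submodel is an $\alpha$-witness for every pair in it. Let $2\le\ell\le s$, and suppose no submodel has $\ell+1$ variables joined pairwise by its uncovered colored links. Then Theorem 11 holds with time $O(n^\ell\log(n/\delta))$.*

*The condition on $\ell$ holds if each submodel has fewer than $\binom{\ell+1}2$ uncovered colored links. It also holds, whatever their number, if each submodel meets at most $\ell$ elements of the minimum partition.*

*Proof.* Every pair in a submodel has a witness, so the submodel is a clique of $G$ and has at most $s$ variables. Give black links rank 1. For a colored link, choose as witness a submodel containing it with the fewest colored links, and let its rank be one more than that number.

Within this witness, black links have lower rank, and so do colored links that are covered in the sense of [19]. Hence the model is $(\ell,1+\binom s2)$-covered.

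Finally, $\ell+1$ variables joined pairwise by colored links use $\binom{\ell+1}2$ links and lie in distinct elements of the minimum partition. ∎

Under these assumptions, a model whose minimum partition has two elements is learned in time $O(n^2\log(n/\delta))$. Its submodels may have as many as $\lfloor s^2/4\rfloor$ uncovered colored links.

For a chordal minimal I-map, Corollary 13 needs assumptions only on the clique tables and on how the cliques overlap.

**Corollary 13** *Let $\mathcal M$ be $(s,c)$-bounded with a chordal minimal I-map $G$, and let $2\le\ell\le s$. Suppose $\|u_C^C\|\ge\alpha$ for each maximal clique $C$ with at least two variables. Suppose also that the maximal cliques have ranks in $\{1,\dots,r\}$ such that, among any $\ell+1$ variables of one of them, some two lie together in one of lower rank. Then SL recovers $G$ within the bounds of Theorem 11.*

*Proof.* Give each link the least rank of a maximal clique containing it. That clique is a witness by Proposition 5(1), and it meets Definition 10. ∎

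RML cannot replace SL in Theorem 11. Take an $n$-cycle, and give each link a fresh uniform bit at one end and a noisy copy at the other. This model is $(3,4^{-6})$-bounded, and each link is its own $\frac12$-witness. The entropy of a DMN is a constant minus a positive multiple of the number of cycle links that it contains. RML first learns a spanning path. Closing the cycle chordally then requires $n-2$ links at once.

## 6 Limits of learning from covered links

A *statistical query algorithm* [12] submits functions $\phi$ from configurations of $N$ to $[-1,1]$. It receives arbitrary answers within a tolerance $\tau$ of $\mathbb E_P\phi$. SL is such an algorithm, with $O(rn^\ell)$ queries and $\tau=\alpha c^m/8$.

The complete graph is always an I-map, so a lower bound must limit the size of the output. Lemma 14 is the standard orthogonality argument [3]. Parities were used for lower bounds on learning Markov networks in [4].

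**Lemma 14** *Let $(P_\sigma)_{\sigma\in\Sigma}$ be a finite family of models. Let $Q$ be a distribution such that $\sum_\sigma(\mathbb E_{P_\sigma}\phi-\mathbb E_Q\phi)^2\le1$ for every query $\phi$. Suppose each graph with at most $t$ links is an I-map of at most $|\Sigma|/4$ of the models. An algorithm that returns an I-map with at most $t$ links with probability at least $\frac12$, for every $\sigma$, needs at least $\tau^2|\Sigma|/4$ queries.*

*Proof.* Answer $\mathbb E_Q\phi$ whenever this is within tolerance. Suppose the algorithm makes at most $q$ queries. Fix its random choices, and consider the run in which every answer is $\mathbb E_Q\phi$.

Each answer is outside the tolerance for at most $\tau^{-2}$ models. All but $q\tau^{-2}$ models therefore produce this same run and output. The success probability, averaged over $\sigma$, is at most $q/(\tau^2|\Sigma|)+\frac14$. ∎

Theorem 15 shows that no pattern of uncovered links permits a smaller exponent than the one in Theorem 11.

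**Theorem 15** *Let $F$ be any graph on $\{1,\dots,s\}$ whose largest clique has size $\ell\ge2$. For each $p\ge1$, there is a family of $(s,4^{-s^2})$-bounded models on $n=s+\ell(p-1)$ variables with the following properties.*

1. *Each model has a chordal minimal I-map and is $(\ell,2)$-covered with $\alpha=\frac12$. Links of rank 1 are their own witnesses. Links of rank 2 share one witness, whose uncovered pairs form a copy of $F$.*
2. *A statistical query algorithm that returns, for each model, an I-map with at most $p^2/4$ links with probability at least $\frac12$ needs at least $\tau^2p^\ell/4$ queries.*

*Proof.* We may assume that $\{1,\dots,\ell\}$ is a clique of $F$. Create $p$ variables with label $i$ for each $i\le\ell$, and one variable with label $i$ for each $i>\ell$. Each variable is a tuple of bits.

For each non-adjacent pair $i<i'$ of $F$, we have $i'>\ell$. Give the variable labeled $i'$ a fresh uniform bit, and give every variable labeled $i$ a noisy copy of it. Also give every variable an independent uniform *parity bit*. Call this distribution $Q$.

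Let $\sigma$ select one variable of each label, so there are $p^\ell$ choices. Let $C_\sigma$ be the selected set and $\chi_\sigma$ the product of its parity bits. Define
$$P_\sigma=Q\,(1+\chi_\sigma/2).$$

Up to a constant, $\ln P_\sigma$ is $\gamma$ times the sum of $\chi_\sigma$ and all products of a bit with one of its copies. Hence the minimal I-map consists of the clique $C_\sigma$ and the original–copy links. A variable outside $C_\sigma$ has all its neighbors among the variables with labels above $\ell$, which lie in $C_\sigma$. So the graph is chordal, with cliques of size at most $s$.

A clique carries at most $s^2$ bits. If originals precede copies, each bit value has probability at least $\frac14$ given the preceding bits. This proves boundedness.

Different original–copy groups and the parity bits are mutually independent. Each monomial above therefore keeps its coefficient $\gamma>\frac12$ in the logarithm of every marginal containing its variables. Thus original–copy links are their own witnesses, and $C_\sigma$ is a witness for all its links. Give the former rank 1 and the remaining links rank 2. This proves (1).

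The $\chi_\sigma$ are orthonormal under $Q$, so Bessel's inequality gives the first hypothesis of Lemma 14. An I-map of $P_\sigma$ must join the selected variables labeled 1 and 2. A graph with at most $p^2/4$ links does so for at most a quarter of the choices. Lemma 14 gives (2). ∎

Proposition 16 shows that the axioms of [19] cannot replace witnesses, even when there are no colored links.

**Proposition 16** *For $n\ge s\ge2$, there is a family of $(s,8^{-s})$-bounded models that have chordal minimal I-maps, satisfy composition and strong transitivity, and have no colored links, for which the following holds. A statistical query algorithm that returns, for each model, an I-map with at most $n(n-1)/8$ links with probability at least $\frac12$ needs at least $\frac{\tau^2}4\binom n{s-1}$ queries.*

*Proof.* Each variable is a pair $x=(b_x,p_x)$, and the $b_x$ are independent uniform bits. For $K\subseteq N$ of size $s-1$, let $\chi_K=\prod_{x\in K}b_x$. Under $P_K$, all the $p_x$ are noisy copies of $\theta=\chi_K$.

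We verify (1). If $K\subseteq Z$, then $Z$ determines $\theta$, and the other variables are mutually independent given $Z$. Otherwise, take distinct $x,y\notin Z$ and put $U=Z\cup\{x,y\}$.

- If $K\not\subseteq U$, the $b$-bits of $U$ are independent of $\theta$ and the $p$-bits. So $\theta$ remains uncertain given $Z$, and $p_x,p_y$ are positively correlated given $Z$.
- If $K\subseteq U$, we may assume $x\in K$. Then $\ln P_U$ contains the monomial $\gamma p_y\chi_K$, which involves both $x$ and $y$.

In both cases $x$ and $y$ are dependent given $Z$. This proves (1), so both axioms hold and no pair is marginally independent.

The minimal I-map joins each member of $K$ to all other variables and has no other links. It is chordal, with maximal cliques $K\cup\{x\}$. Their configurations have probability at least $8^{-s}$.

Define $Q$ by making $\theta$ an independent uniform bit. On the space that includes $\theta$, the density of $P_K$ with respect to $Q$ is $1+\theta\chi_K$. The functions $\theta\chi_K$ are orthonormal, so Bessel's inequality applies.

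A graph with at most $n(n-1)/8$ links has at most $n/4$ nodes adjacent to all others. It is therefore an I-map for at most a quarter of the sets $K$. Lemma 14 completes the proof. ∎

## 7 Conclusion

Covering does reduce the cost of learning PI models, although RML does not always realize the saving. For bounded models with witnessed links, each covering round has exponent $\ell$, the largest number of pairwise uncovered variables in a witness. This holds with logarithmically many cases and unbounded degrees. For statistical query algorithms, the exponent cannot be lowered for any pattern of uncovered links.

The constants in our analysis are very large, and $d$ is obtained by compactness, so we make no claim about practical running times. The lower bound uses two ranks and leaves open whether the factor $r$ can be removed. When the minimal I-map is not chordal, SL returns a sparse I-map, but we have not shown that this graph has a triangulation with small cliques.

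## References

1. E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In *Proc. Conf. on Learning Theory*, 2023.
2. Y.M.M. Bishop, S.E. Fienberg, and P.W. Holland. *Discrete Multivariate Analysis: Theory and Practice*. MIT Press, 1975.
3. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. 26th ACM Symp. on Theory of Computing*, 1994.
4. G. Bresler, D. Gamarnik, and D. Shah. Structure learning of antiferromagnetic Ising models. In *Advances in Neural Information Processing Systems*, 2014.
5. M. Bressan. Faster algorithms for counting subgraphs in sparse graphs. arXiv:1805.02089.
6. A. Chechetka and C. Guestrin. Efficient principled learning of thin junction trees. In *Advances in Neural Information Processing Systems*, 2007.
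7. P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Mathematical Society*, 35:85–90, 1960.
8. L. Hamilton, F. Koehler, and A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In *Advances in Neural Information Processing Systems*, 2017.
9. J. Hu and Y. Xiang. Learning belief networks in domains with recursively embedded pseudo independent submodels. In *Proc. 13th Conf. on Uncertainty in Artificial Intelligence*, pages 258–265, 1997.
10. N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. In *Advances in Neural Information Processing Systems*, 2024.
11. O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.
12. M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.
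13. A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *Proc. 58th IEEE Symp. on Foundations of Computer Science*, 2017.
14. S.L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
15. L.K. Lee, R. Krishnamoorthy, and N. Piatkowski. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357, 2026.
16. C.-H. Liu. Homomorphism counts in robustly sparse graphs. arXiv:2107.00874, 2021.
17. A. Marx, A. Gretton, and J.M. Mooij. A weaker faithfulness assumption based on triple interactions. In *Proc. 37th Conf. on Uncertainty in Artificial Intelligence*, 2021.
18. M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *Proc. 20th Conf. on Uncertainty in Artificial Intelligence*, 2004.
19. Y. Xiang, J. Hu, N. Cercone, and H. Hamilton. Learning pseudo-independent models: analytical and experimental results. In *Advances in Artificial Intelligence (Canadian AI 2000)*. Springer, 2000.
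20. Y. Xiang, S.K.M. Wong, and N. Cercone. Critical remarks on single link search in learning belief networks. In *Proc. 12th Conf. on Uncertainty in Artificial Intelligence*, pages 564–571, 1996.
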